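# The Exact Price of a Semi-Random Adversary in Sensing Approximately Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-random matrix sensing, $m$ Gaussian measurements of a $d\times d$ matrix $X^*$ are shuffled with up to $n-m$ further measurements. These are chosen by an adversary who sees $X^*$ and the Gaussian matrices, and every measurement is exact. Gao and Cheng [GC23] showed that $m=O(dr)$ still suffices when $X^*$ has rank $r$.

We determine how far this extends to matrices that are only close to rank $r$. Let $\kappa^*$ be the best ratio that any estimator can guarantee between its Frobenius error and the Frobenius distance from $X^*$ to rank $r$. Suppose $dr\ll m\ll d^2$. If the adversary adds $\theta m$ matrices for a fixed $0<\theta<1$, then $\kappa^*\to\sec(\pi\theta/2)$. If it may add $m$ or more, then $\kappa^*=(1+o(1))\,d/(2\sqrt m)$, however many it adds. The lower bounds are information-theoretic and hold already for $r=1$. The second value is attained by a semidefinite program, while our estimator for the first is not efficient.

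## 1 Introduction

Matrix sensing asks for a matrix $X^*\in\mathbb{R}^{d\times d}$ given linear measurements $b_i=\langle A_i,X^*\rangle$. Gao and Cheng [GC23] introduced a **semi-random** version of this problem. In its Gaussian form, $m$ of the sensing matrices are independent Gaussians (the "good" matrices), the others are arbitrary (the "bad" matrices), and the algorithm is not told which are which. They recover a matrix of rank $r$ from $O(dr)$ good matrices and any number of bad ones.

The bad measurements are truthful. When $X^*$ has rank exactly $r$, they can only remove wrong solutions, so the difficulty addressed in [GC23] is computational.

Matrices that arise in applications are usually only close to low rank. Write $X_{(r)}$ for a best rank-$r$ approximation of $X$. The natural extension of exact recovery is **instance optimality**: for every fixed $X^*$, with good probability,

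$$\|\widehat X-X^*\|_F\le\kappa\,\|X^*-X^*_{(r)}\|_F. \tag{1}$$

Without an adversary, $O(dr)$ Gaussian measurements give (1) with a constant ratio $\kappa$ [CP11, Theorem 2.7]. One might expect the theorem of [GC23] to improve in the same way. We show that it does not, for any amount of computation, and we find the best possible ratio with its leading constant.

### 1.1 Our Contributions

Let $n$ bound the total number of sensing matrices. Let $\kappa^*$ be the best ratio for which some estimator guarantees (1) with probability $2/3$, against every adversary who sees $X^*$ and the good matrices.

- **A lower bound for all estimators.** For $d\ll m\ll d^2$, adding $m$ truthful measurements forces a ratio of $(1-o(1))\,d/(2\sqrt m)$. With $n=\ell m$ and fixed $\epsilon$ and $\ell$, an estimator beats this value by a factor $1-\epsilon$ with worst-case probability only $O(1/(\epsilon\ell))$.
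- **A convex program that matches it.** For $dr\ll m\le d^2$, one semidefinite program achieves the ratio $(1+\epsilon)\,d/(2\sqrt m)$ against any number of bad matrices. It does not need to know $r$ or $m$.
- **The exact ratio when the good matrices are a majority.** For $dr\ll m\ll d^2$ and $n/m$ tending to a limit in $(1,2)$, the optimal ratio has an explicit limit that does not depend on $d$. The transition therefore occurs at $n/m=2$.

The following theorem summarizes these results. Section 3 gives more detailed statements.

**Theorem 1.1** (Optimal Ratio in the Semi-Random Model)**.** *Let $r\ge1$ and $d\to\infty$, with $m/(dr)\to\infty$ and $m/d^2\to0$.*

1. *If $(n-m)/m\to\theta\in(0,1)$, then $\kappa^*\to\sec(\pi\theta/2)$.*
2. *If $n\ge2m$, then $\kappa^*=(1+o(1))\,\dfrac{d}{2\sqrt m}$, uniformly in $n$.*

For example, adding $m/2$ measurements gives the ratio $\sqrt2$, and adding $2m/3$ gives the ratio $2$. Adding $m$ gives a ratio of order $\sqrt{d/r}$ at the sample size used in [GC23].

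### 1.2 Overview of Our Techniques

A lower bound needs one input with two distant explanations $X_1$ and $X_2$. For each $j$, the input must contain $m$ Gaussian matrices that are *independent of $X_j$*. Given the good matrices, it is easy to find a decoy with the same measurements. However, that decoy depends on the good matrices, and an estimator could detect the dependence. The adversary must make the truth and the decoy look alike.

For $n\ge2m$, we build a sphere of nearly rank-one matrices from a random orthonormal frame. For any one point of the sphere, we sample that point first, the good matrices second, and the rest of the frame last. The last step makes the good matrices constant on the sphere. By rotation invariance, the frame is uniformly distributed whichever point came first. We can therefore glue these experiments along a common frame.

The matching algorithm writes its estimate as a part of small nuclear norm plus a part of small Frobenius norm. First-order optimality confines the second part, up to a small error, to the ball whose diameter joins $0$ to the true tail. This ball has half the radius of the obvious one, which gives the constant $1/2$.

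For $n<2m$, the two explanations must share good matrices. We generate their measurements one at a time and couple the two predictive distributions maximally. Only afterwards do we choose the two tails, in a way that makes every measurement true under both explanations. For the upper bound, a counting argument over Voronoi cones shows that any bounded number of plausible explanations have a common approximation. A dimension-free Helly argument extends this to all of them.

### 1.3 Related Work

**Semi-random recovery:** Semi-random models go back to [BS95]. They were studied for matrix completion in [CG18], for sparse recovery in [KLL+23], and for matrix sensing in [GC23]. Nuclear norm minimization tolerates extra truthful constraints and has error $O(\|X^*-X^*_{(k)}\|_*/\sqrt k)$ for $k\le cm/d$ [FCRP08, CP11]. This gives $\kappa^*=O(d/\sqrt m)$. We know of no published lower bound for (1) that makes use of the semi-random adversary.

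**Instance optimality:** Cohen, Dahmen and DeVore [CDD09] showed that a constant Euclidean ratio for *all* signals at once requires a number of measurements proportional to the dimension. For matrices, their argument gives a ratio of at least $\sqrt{d^2/m-1}$. Hardt and Woodruff [HW13] obtain a similar barrier for signals found by adaptive queries to a sketch. In both results the signal depends on the measurements, and the barrier disappears when the signal is fixed first [CDD09, Woj10, CP11]. In our model the signal is fixed before the good matrices are drawn, yet half of the barrier remains.

**Monotone adversaries:** Moitra, Perry and Wein [MPW16] showed that helpful changes can shift the information-theoretic threshold for community detection. Larsen, Pabbaraju and Shetty [LPS26] showed that correctly labeled insertions make the known optimal binary classifiers suboptimal, while empirical risk minimization loses at most a logarithmic factor.

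**Robust statistics:** Two-point total variation bounds and minimum-distance estimators are classical for an adversary who may report false labels [DL88, HS93]. Section 5 builds on both. The additional work is to realize the lower bound with true labels, and to match it exactly with an unknown tail size. We also adapt Linhart's Voronoi argument [Lin77] and a Helly theorem without dimension [ABMT20]. Algorithm 1 resembles the square-root Lasso [BCW11], with the residual measured in the space of matrices.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms, and set $\tau_r(X)=\|X-X_{(r)}\|_F$. Orthogonality, balls and unit vectors in $\mathbb{R}^{d\times d}$ refer to the Frobenius inner product.

A *Gaussian matrix* has independent $N(0,1)$ entries, and $\Phi$ is the standard normal distribution function. For a list $\mathcal A=(A_i)$, let $\mathcal A[X]=(\langle A_i,X\rangle)_i$. A *row* is a pair $(A_i,b_i)$. The Gaussian width of a set $\mathcal S$ is $w(\mathcal S)=\mathbb E\sup_{X\in\mathcal S}\langle G,X\rangle$, where $G$ is Gaussian.

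For independent standard normals $z,z'$ and $R\ge0$,

$$2\,\mathbb E\,\Phi(R|z|)-1=\Pr\big[|z'|<R|z|\big]=\tfrac2\pi\arctan R. \tag{2}$$

We use three published facts.

**(F1)** [DS01] Let $Z$ be a $p\times q$ Gaussian matrix with $p\ge q$. Then $\mathbb E\|Z\|_2\le\sqrt p+\sqrt q$. Each of the bounds $\|Z\|_2\le\sqrt p+\sqrt q+t$ and $\sigma_{\min}(Z)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$.

**(F2)** [Gor88] Let $\mathcal S$ be a fixed set of unit vectors and $\mathcal G$ a list of $m$ independent Gaussian matrices. With probability at least $1-e^{-t^2/2}$, every $X\in\mathcal S$ satisfies $\|\mathcal G[X]\|_2\ge\sqrt{m-1}-w(\mathcal S)-t$.

**(F3)** [GJ95, Ver18] Consider the sets $\{x:P_1(x,y)>0,\dots,P_k(x,y)>0\}$ indexed by $y\in\mathbb R^p$, where the $P_i$ are fixed polynomials of bounded degree. They have VC dimension $O(p\log 2k)$. For $m$ i.i.d. samples, with probability at least $1-e^{-t}$, all their empirical frequencies are within $O(\sqrt{(p\log2k+t)/m})$ of their probabilities.

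### 2.2 Definitions

**Definition 2.1** (Semi-Random Input)**.** Fix $X^*\in\mathbb R^{d\times d}$ and draw a list $\mathcal G$ of $m$ independent Gaussian matrices. A possibly randomized adversary sees $X^*$ and $\mathcal G$ and appends at most $n-m$ matrices. The resulting list $\mathcal A$ is shuffled uniformly. The input is $(\mathcal A,b)$ with $b=\mathcal A[X^*]$.

This is the model of [GC23, Theorem 1.1] without the rank assumption.

**Definition 2.2** (Optimal Ratio)**.** An estimator is a possibly randomized function of the input, and may know $d,r,m,n$. It *achieves ratio $\kappa$* when its output satisfies (1). We let $\kappa^*$ be the infimum of the ratios that some estimator achieves with probability at least $2/3$ for every $X^*$ and every adversary.

Both lower bounds use the following observation.

**Lemma 2.3** (One Input, Several Explanations)**.** *Let $(\mathcal A,b)$ and $(X_j,\mathcal G_j)_{j\in[\ell]}$ be jointly distributed, where each $\mathcal G_j$ is a list of $m$ independent Gaussian matrices and is independent of $X_j$. Suppose that with probability at least $1-\delta$, the list $\mathcal A$ has length at most $n$, contains every $\mathcal G_j$, and satisfies $\mathcal A[X_j]=b$ for every $j$. Let $\widehat X$ be an estimator's output on a shuffle of $(\mathcal A,b)$.*

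*Then for some $X^*$ and some adversary, the estimator achieves ratio $\kappa$ with probability at most*

$$\delta+\frac1\ell\sum_{j=1}^{\ell}\Pr\big[\|\widehat X-X_j\|_F\le\kappa\,\tau_r(X_j)\big].$$

*Proof.* Given $(X^*,\mathcal G)$, adversary $j$ samples the remaining variables from their conditional law given $(X_j,\mathcal G_j)=(X^*,\mathcal G)$. On the stated event it appends the rest of $\mathcal A$, and otherwise it appends nothing.

Draw $X^*$ from the law of $X_j$. By independence, $(X^*,\mathcal G)$ has the law of $(X_j,\mathcal G_j)$. The resulting input is therefore a shuffle of $(\mathcal A,b)$, except with probability $\delta$. Average over $j$ and $X^*$. □

## 3 Semi-Random Sensing of Approximately Low-Rank Matrices

We begin with the estimator that tolerates any number of bad matrices.

**Algorithm 1:** SplitRecovery$(\mathcal A,b,\epsilon)$

1. Set $\lambda\leftarrow100/(\epsilon\sqrt d)$.
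2. Let $(\widehat L,\widehat T)$ minimize $\lambda\|L\|_*+\|T\|_F$ subject to $\mathcal A[L+T]=b$.
3. Return $\widehat X\leftarrow\widehat L+\widehat T$.

**Theorem 3.1** (Upper Bound for Every $n$)**.** *Let $0<\epsilon\le1$ and $(100/\epsilon)^4dr\le m\le d^2$. For every $n$, every $X^*$ and every adversary, Algorithm 1 achieves ratio $(1+\epsilon)\,d/(2\sqrt m)$ with probability at least $1-e^{-d/2}$.*

**Theorem 3.2** (Lower Bound for $n\ge2m$)**.** *Let $0<\epsilon\le1/4$ and $36d/\epsilon^2\le m\le d^2/4$. Suppose $n\ge\ell m$ for an integer $2\le\ell\le e^{\epsilon^2d/16}$. For every $r\ge1$ and every estimator, there are an $X^*$ and an adversary against which the estimator achieves ratio $(1-2\epsilon)\,d/(2\sqrt m)$ with probability at most*

$$\min\Big\{\frac12,\frac1{\epsilon\ell}\Big\}+e^{-d/4}.$$

**Theorem 3.3** (Upper Bound for $n<2m$)**.** *Let $0\le\theta<1$ and $\kappa>\sec(\pi\theta/2)$. There is a constant $C_0=C_0(\theta,\kappa)$ such that if $m\ge C_0dr$ and $n\le(1+\theta)m$, then for every $X^*$ and every adversary, Algorithm 2 of Section 5 achieves ratio $\kappa$ with probability at least $1-e^{-d}$.*

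**Theorem 3.4** (Lower Bound for $n<2m$)**.** *Fix $0<\theta<1$ and $\kappa<\sec(\pi\theta/2)$. Let $m\to\infty$ with $m/d^2\to0$ and $n\ge(1+\theta)m$. For every $r\ge1$ and every estimator, there are an $X^*$ and an adversary against which the estimator achieves ratio $\kappa$ with probability at most $1/2+o(1)$.*

*Proof of Theorem 1.1.* For the first part, apply Theorem 3.3 with a slightly larger $\theta$ and Theorem 3.4 with a slightly smaller one, and use continuity of the secant. For the second part, Theorems 3.1 and 3.2 (with $\ell=2$) apply to every fixed $\epsilon\le1/4$ once $d$ is large. □

An adversary with no limit on $n$ can add Gaussian matrices itself, so its task only gets easier as $m$ decreases. Theorems 3.1 and 3.2 therefore also determine the sample complexity. For fixed $\kappa>1$ and $r=o(d)$, achieving ratio $\kappa$ against such an adversary takes $(1+o(1))\,d^2/(4\kappa^2)$ good matrices. Without it, $O(dr)$ suffice by Theorem 3.3.

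The proofs are organized as follows.

- Section 4 derives Theorem 3.1 from a width bound (Lemma 4.1) and Theorem 3.2 from a coupling of frames (Lemma 4.2).
- Section 5 derives Theorem 3.3 from two intersection lemmas (Lemmas 5.2 and 5.3) and Theorem 3.4 from a sequential coupling (Lemmas 5.4 and 5.5).
- Appendices A and B prove these lemmas.

## 4 Recovery without a Majority of Good Matrices

The first lemma says that a large error of Algorithm 1 must point into a narrow set that the adversary cannot influence.

**Lemma 4.1** (Directions of Large Errors)**.** *Under the assumptions of Theorem 3.1, let $\rho=(1+\epsilon)\,d/(2\sqrt m)$. For each $X^*$ there is a set $\mathcal S$ of unit vectors with $w(\mathcal S)\le(1-\epsilon/4)\sqrt m$ and the following property. For every $\mathcal A$, if the error $E=\widehat X-X^*$ of Algorithm 1 satisfies $\|E\|_F>\rho\,\tau_r(X^*)$, then $E/\|E\|_F\in\mathcal S$.*

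*Proof of Theorem 3.1.* The constraint in Algorithm 1 gives $\mathcal G[E]=0$. The assumption on $m$ gives $\sqrt{m-1}-\sqrt d>(1-\epsilon/4)\sqrt m$. By (F2) with $t=\sqrt d$, the kernel of $\mathcal G$ misses $\mathcal S$ with probability at least $1-e^{-d/2}$. □

We now describe the hard instances, under the assumptions of Theorem 3.2. For the rest of this section, set

$$\rho=(1-\epsilon)\frac d{2\sqrt m}\ge\frac34,\qquad R=\sqrt{\rho^2-\tfrac12}.$$

Let $V$ be the $d$-dimensional space of matrices supported on the first row, and let $H=V^\perp$. Let $(t,y)\mapsto t\omega+\Omega y$ be a uniformly random linear isometry from $\mathbb R\oplus V$ into $H$. For $y\in V$ and a unit vector $v\in V$, define

$$\Psi y=Ry+\frac{\Omega y}{\sqrt2},\qquad X_v=\frac{\omega}{\sqrt2}+\Psi v=Rv+\frac{\omega+\Omega v}{\sqrt2}.$$

Then $\|\Psi y\|_F=\rho\|y\|_F$. Since $v$ has rank one, $\tau_r(X_v)\le1$. A sensing matrix orthogonal to the range of $\Psi$ gives the same measurement for every $X_v$.

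**Lemma 4.2** (Frame Coupling)**.** *For each unit vector $v\in V$, the uniform isometry $(\omega,\Omega)$ can be coupled with a list $\mathcal G$ so that:*

1. *$\mathcal G$ consists of $m$ independent Gaussian matrices and is independent of $X_v$;*
2. *with probability at least $1-2e^{-d/2}$, we have $\mathcal G[\Psi y]=0$ for all $y\in V$.*

*Proof of Theorem 3.2.* Choose unit vectors $v_1,\dots,v_\ell\in V$ with pairwise inner products at most $\epsilon/2$. They exist because, for random sign vectors, each pair fails with probability at most $e^{-\epsilon^2d/8}$.

Draw $(\omega,\Omega)$ uniformly. For each $j$, draw $\mathcal G_j$ from its conditional law given $(\omega,\Omega)$ in the coupling of Lemma 4.2 for $v_j$. Let $\mathcal A$ be the concatenation of these lists, and set $b=\mathcal A[\omega/\sqrt2]$ and $X_j=X_{v_j}$. Lemma 2.3 applies with $\delta=2\ell e^{-d/2}\le e^{-d/4}$.

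Achieving the stated ratio for $X_j$ requires $\|\widehat X-X_j\|_F\le(1-\epsilon)\rho$. Suppose this holds for $q\ge1$ indices, and let $\bar v$ be the mean of their vectors $v_j$. The mean of a set of points minimizes the average squared distance to them, so

$$(1-\epsilon)^2\rho^2\ge\rho^2\big(1-\|\bar v\|_F^2\big)\ge\rho^2\Big(1-\frac1q-\frac\epsilon2\Big).$$

Since $(1-\epsilon)^2\le1-3\epsilon/2$, we get $q\le1/\epsilon$. This gives the bound $1/(\epsilon\ell)$.

For the bound $1/2$, use only two lists, with $v_2=-v_1$. Then $\|X_1-X_2\|_F=2\rho$, so $q\le1$. □

These instances have $\|X_v\|_F^2=\rho^2+1/2$. When $m\ll d^2$, the output $0$ is therefore nearly optimal on them, although each $X_v$ has rank one up to a relative error $O(\sqrt m/d)$.

Moreover, each $\mathcal G_j$ is Gaussian on its own. For $\ell=2$ and $m$ at least a large multiple of $dr$, the entire input satisfies the restricted isometry property with high probability [CP11, Theorem 2.3]. The obstruction thus remains even when uniform weights already meet the isometry assumption of [GC23].

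## 5 Recovery with a Majority of Good Matrices

Our second estimator considers every matrix that could be the ground truth. It has two internal parameters, an integer $k\ge2$ and a number $\delta>0$.

**Definition 5.1** (Candidates)**.** A list of $m$ matrices is *typical for $X$* if, for all $M_0,\dots,M_k$ of rank at most $kr$, the fraction of the list lying in

$$\{A:\ \langle A,X-M_0\rangle\,\langle A,M_i\rangle>0\ \text{ for all }i\in[k]\}$$

is within $\delta$ of the Gaussian measure of this set. A matrix $X$ is a *candidate* if $\mathcal A[X]=b$ and some $m$ matrices of $\mathcal A$ are typical for $X$.

**Algorithm 2:** CandidateCenter$(\mathcal A,b,\kappa,k,\delta)$

1. Return any $\widehat X$ such that $\|\widehat X-X\|_F\le\kappa\,\tau_r(X)$ for every candidate $X$.
2. If there is no such matrix, return $0$.

The next two lemmas show that the first step succeeds.

**Lemma 5.2** (Any $k$ Candidates Have a Common Approximation)**.** *Let $R>0$ and suppose $n<(1+\frac2\pi\arctan R-k\delta)\,m$. For any candidates $X_1,\dots,X_k$, the closed balls with centers $X_j$ and radii $\sqrt{1+R^2}\,\tau_r(X_j)$ have a common point.*

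**Lemma 5.3** (Helly Property for Balls)**.** *Let $\eta>0$ and $k\ge2+4/\eta^2$. Suppose that any $k$ members, not necessarily distinct, of a nonempty family of closed Euclidean balls have a common point. After every radius is multiplied by $1+\eta$, the whole family has a common point.*

*Proof of Theorem 3.3.* Choose $R>\tan(\pi\theta/2)$ and $\eta>0$ with $(1+\eta)\sqrt{1+R^2}\le\kappa$. Set $k=\lceil2+4/\eta^2\rceil$, and choose $\delta>0$ with $k\delta<\frac2\pi\arctan R-\theta$.

Write each $M_i$ as a product of a $d\times kr$ matrix and a $kr\times d$ matrix. For the fixed matrix $X^*$, the sets in Definition 5.1 then have the form in (F3), with $p=2k(k+1)dr$. If $C_0$ is large enough, $\mathcal G$ is typical for $X^*$ with probability at least $1-e^{-d}$.

On this event $X^*$ is a candidate. By Lemmas 5.2 and 5.3, the first step of Algorithm 2 finds a matrix, and that matrix satisfies (1). □

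We turn to the lower bound. Fix $R>0$ and put $\alpha=\frac2\pi\arctan R$. In the rest of this section, let $v=e_1e_1^\top$, $H=v^\perp$ and $D=\dim H=d^2-1$, and assume $m\to\infty$ with $m/d^2\to0$.

For a sign $s\in\{+,-\}$, the *honest experiment* draws $T\sim N(0,I_H/D)$ and, independently, $m$ Gaussian matrices $A_t$. Its *stream* is the sequence of rows

$$\big(A_t,\ \langle A_t,\,sRv+T\rangle\big),\qquad t\in[m].$$

An orthogonal map of $H$, extended to fix $v$, acts on a row by transforming the matrix and keeping the label.

**Lemma 5.4** (Merging Two Streams)**.** *The streams for the two signs have a coupling that is invariant under orthogonal maps of $H$ and has the following properties. Let $(\mathcal A,b)$ be their union, with shared rows listed once. With probability $1-o(1)$:*

1. *the union has at most $(1+\alpha+o(1))\,m$ rows;*
2. *for both signs, the system $\mathcal A[sRv+T]=b$ has a solution $T\in H$, and its minimum-norm solution $T_s^0$ in $H$ satisfies $\|T_s^0\|_F=o(1)$.*

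Let $K=H\cap\ker\mathcal A$. Given the rows, draw $\omega$ uniformly from the unit sphere of $K$.

**Lemma 5.5** (Choosing the Tails)**.** *There are $T_+,T_-\in H$ such that, for each $s$, the matrix $T_s$ and stream $s$ have exactly the joint law of the honest experiment. With probability $1-o(1)$, for both signs, $T_s=T_s^0+\beta_s\omega$ with $\beta_s=1+o(1)$.*

*Proof of Theorem 3.4.* Choose $0<R<\tan(\pi\theta/2)$ with $\sqrt{1+R^2}>\kappa$, so that $\alpha<\theta$. Put $X_s=sRv+T_s$. By the two lemmas, Lemma 2.3 applies with $\ell=2$ and failure probability $o(1)$.

Work on the events of both lemmas, and let $Y_s=sRv+T_s^0$. Given the rows, $\widehat X-Y_s$ is independent of $\omega$. Since $\dim K\ge D-2m\to\infty$, with probability $1-o(1)$ we have

$$|\langle\widehat X-Y_s,\omega\rangle|\le o(1)\,\|\widehat X-Y_s\|_F.$$

It follows that

$$\|\widehat X-X_s\|_F^2\ge(1-o(1))\big(\|\widehat X-Y_s\|_F^2+1\big),\qquad \tau_r(X_s)\le\|T_s\|_F=1+o(1).$$

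Because $\|Y_+-Y_-\|_F\ge2R$, at least one sign has $\|\widehat X-Y_s\|_F\ge R$. For that sign the estimator does not achieve ratio $\kappa$. Lemma 2.3 completes the proof. □

## 6 Conclusion and Future Work

The robustness of matrix sensing to truthful extra measurements depends on the ground truth having exactly low rank. For approximately low-rank matrices and $dr\ll m\ll d^2$, we found the optimal Frobenius ratio on both sides of the threshold $n=2m$.

Three questions remain open. We do not know whether a polynomial-time algorithm attains a bounded ratio throughout the range of Theorem 3.3. In the window $0<2m-n=o(m)$, our results show that $\kappa^*$ diverges but do not give its rate. Finally, both lower bounds use the adversary's access to the good matrices, and an adversary who must act before they are drawn may be weaker.

## A Omitted Proofs from Section 4

*Proof of Lemma 4.1.* Put $\zeta=\epsilon/100$, so that $\lambda=1/(\zeta\sqrt d)$ and $\sqrt{dr}\le\zeta^2\sqrt m$. Then

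$$\nu:=\lambda\sqrt r\le\zeta\sqrt m/d\le1/4.$$

Let $L^*=X^*_{(r)}$, $T^*=X^*-L^*$ and $\sigma=\|T^*\|_F$. Define

$$\Delta=\widehat L-L^*,\qquad g=\lambda\big(\|L^*\|_*-\|\widehat L\|_*\big).$$

Suppose $e:=\|E\|_F>\rho\sigma$. Since $\rho\ge1/2$, we have $\sigma\le e/\rho\le2e$.

**The nuclear-norm part.** Mirsky's inequality [Mir60] gives $\|L^*+\Delta\|_*\ge\sum_i|\sigma_i(L^*)-\sigma_i(\Delta)|$, with singular values in decreasing order. As $\operatorname{rank}(L^*)\le r$, the right side is at least $\|L^*\|_*+\|\Delta\|_*-2\sqrt r\|\Delta\|_F$. The pair $(L^*,T^*)$ is feasible, so

$$0\le\|\widehat T\|_F\le\sigma+g,\qquad g\le2\nu\|\Delta\|_F-\lambda\|\Delta\|_*. \tag{3}$$

From $\Delta=E-\widehat T+T^*$ we get $\|\Delta\|_F\le e+2\sigma+2\nu\|\Delta\|_F$, and hence $\|\Delta\|_F\le10e$. Now (3) yields

$$g\le h:=20\nu e,\qquad\|\Delta\|_*\le\Big(20\sqrt r+\frac1{\lambda\rho}\Big)e.$$

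**The Frobenius part.** The segment from $(\widehat L,\widehat T)$ to $(L^*,T^*)$ is feasible. By optimality and convexity of the nuclear norm,

$$\|\widehat T+t(T^*-\widehat T)\|_F\ge\|\widehat T\|_F-tg\qquad(0\le t\le1).$$

Differentiating at $t=0$ gives $\|\widehat T\|_F^2-\langle\widehat T,T^*\rangle\le g\|\widehat T\|_F$. This inequality also holds when $\widehat T=0$. Therefore $U=\widehat T-T^*/2$ satisfies

$$\|U\|_F^2\le\frac{\sigma^2}4+h(\sigma+h)=\Big(\frac\sigma2+h\Big)^2.$$

**The width.** We have $E=\Delta+U-T^*/2$. Let $B_*$ and $B_F$ be the unit balls of the nuclear and Frobenius norms. Let $\overline T=T^*/\sigma$, or $\overline T=0$ if $\sigma=0$. Then $E/e$ belongs to the set $\mathcal S$ of unit vectors in

$$\Big(20\sqrt r+\frac1{\lambda\rho}\Big)B_*+\Big(\frac1{2\rho}+20\nu\Big)B_F+[-1,1]\,\overline T.$$

This set does not depend on $\mathcal A$. We have $w(B_*)\le2\sqrt d$ by (F1), and $w(B_F)\le d$. Thus

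$$\begin{aligned}
w(\mathcal S)&\le40\sqrt{dr}+\frac{2\sqrt d}{\lambda\rho}+\frac d{2\rho}+20\nu d+1\\
&\le\Big(40\zeta^2+4\zeta+\frac1{1+\epsilon}+20\zeta+\zeta^2\Big)\sqrt m\\
&\le\Big(1-\frac\epsilon2+25\zeta\Big)\sqrt m=\Big(1-\frac\epsilon4\Big)\sqrt m.\qquad\square
\end{aligned}$$

*Proof of Lemma 4.2.* Extend $u_1=v$ to an orthonormal basis $u_1,\dots,u_d$ of $V$. Specifying $(\omega,\Omega)$ is equivalent to specifying the orthonormal frame

$$F_0=\frac{\Omega u_1+\omega}{\sqrt2},\qquad F_1=\frac{\Omega u_1-\omega}{\sqrt2},\qquad F_j=\Omega u_j\quad(2\le j\le d)$$

in $H$. The isometry is uniform exactly when the frame is. We have $X_v=Rv+F_0$, and $\mathcal G$ vanishes on the range of $\Psi$ exactly when

$$\mathcal G[F_1]=y_1:=-\mathcal G[2Ru_1+F_0],\qquad\mathcal G[F_j]=y_j:=-\sqrt2R\,\mathcal G[u_j]\quad(j\ge2). \tag{4}$$

**The coupling.** Draw $F_0$ uniformly from the unit sphere of $H$, and draw $\mathcal G$ independently. This gives the first property.

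Let $B$ be the restriction of $\mathcal G$ to $H\cap F_0^\perp$, and let $Y=[y_1,\dots,y_d]$. Given $F_0$, the operator $B$ is an $m\times(d^2-d-1)$ Gaussian matrix. The vectors to which $\mathcal G$ is applied on the right sides of (4) are orthogonal to one another and to the domain of $B$. Hence $Y=Z\Lambda$, where $Z$ is an $m\times d$ Gaussian matrix independent of $B$, and $\Lambda$ is diagonal with

$$\|\Lambda\|_2^2=4R^2+1=4\rho^2-1.$$

Let $\Gamma=Y^\top(BB^\top)^{-1}Y$. Let $Q$ be a uniform orthonormal $d$-frame in $\ker B$, which has dimension $d^2-d-1-m\ge d$. Set

$$[F_1,\dots,F_d]=\begin{cases}B^\top(BB^\top)^{-1}Y+Q(I-\Gamma)^{1/2}&\text{if }\Gamma\preccurlyeq I,\\ Q&\text{otherwise.}\end{cases}$$

In both cases $F_0,\dots,F_d$ are orthonormal, and in the first case (4) holds. The law of $(F_0,\mathcal G)$ is invariant under orthogonal maps of $H$, and each later step commutes with these maps. The law of the frame is therefore invariant, so it is uniform.

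**The probability of the first case.** Condition on $F_0$ and $Z$. Rotate $\mathbb R^m$ so that the range of $Z$ is spanned by the first $d$ coordinates. This leaves $B$ Gaussian.

By the Schur complement formula, the leading $d\times d$ block of $(BB^\top)^{-1}$ is $(B'B'^\top)^{-1}$. Here $B'$ consists of the first $d$ rows of $B$, projected orthogonally to the other $m-d$ rows. It is thus a $d\times(d^2-m-1)$ Gaussian matrix.

Apply (F1) twice with $t=\sqrt d$. Since $d^2-m\ge m\ge36d/\epsilon^2$, with probability at least $1-2e^{-d/2}$,

$$\|Z\|_2\le\Big(1+\frac\epsilon3\Big)\sqrt m,\qquad\sigma_{\min}(B')\ge\sqrt{d^2-m}-3\sqrt d\ge\Big(1-\frac\epsilon2\Big)\sqrt{d^2-m}.$$

Finally, $4\rho^2-1\le(1-\epsilon)^2(d^2-m)/m$. Therefore

$$\|\Gamma\|_2\le\frac{\|\Lambda\|_2^2\,\|Z\|_2^2}{\sigma_{\min}(B')^2}\le\left(\frac{(1-\epsilon)(1+\epsilon/3)}{1-\epsilon/2}\right)^2\le1.\qquad\square$$

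## B Omitted Proofs from Section 5

We first prove a Gaussian form of the Voronoi comparison in [Lin77].

**Lemma B.1.** *Let $(U_j)_{j\in J}$ be finitely many distinct unit vectors whose convex hull contains $0$, and let $G$ be Gaussian. Then $\max_j\langle G,U_j\rangle$ is nonnegative and stochastically dominates $|z|$, where $z\sim N(0,1)$.*

*Proof.* Some convex combination of the numbers $\langle G,U_j\rangle$ is zero, so their maximum is nonnegative. The cones

$$\mathcal C_j=\{A:\langle A,U_j-U_i\rangle>0\text{ for all }i\ne j\}$$

partition the space up to a null set.

Fix $j$ and write $G=zU_j+G'$ with $G'\perp U_j$. Since $\langle U_j,U_j-U_i\rangle>0$ for $i\ne j$, the event $G\in\mathcal C_j$ has the form $z>z_0(G')$. On this event $z$ is the maximum, so $z_0(G')\ge0$.

Given $G'$ and $G\in\mathcal C_j$, the maximum is thus a standard normal conditioned to exceed a nonnegative threshold. Such a variable dominates $|z|$. Average over $G'$ and $j$. □

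*Proof of Lemma 5.2.* Let $W$ be the span of the matrices $(X_j)_{(r)}$. Every element of $W$ has rank at most $kr$. Let $Y_j$ be the projection of $X_j$ onto $W$, and let $s_j=\|X_j-Y_j\|_F\le\tau_r(X_j)$. Choose $C\in W$ to minimize the convex function

$$f(C)=\max_j\big(\|Y_j-C\|_F-Rs_j\big).$$

If $f(C)\le0$, then $\|X_j-C\|_F^2\le(1+R^2)s_j^2$ for every $j$, and we are done.

Suppose $f(C)>0$. Each index attaining the maximum has $\|Y_j-C\|_F>Rs_j$. For these indices, put $U_j=(Y_j-C)/\|Y_j-C\|_F$. Since $C$ is a minimizer, $0$ lies in the convex hull of the $U_j$. Keep one index for each distinct $U_j$, and call the resulting set $J$. Then $2\le|J|\le k$.

The sets of rows

$$\mathcal R_j=\big\{(A,y):\ (y-\langle A,C\rangle)\,\langle A,U_j-U_i\rangle>0\text{ for all }i\in J\setminus\{j\}\big\},\qquad j\in J,$$

are pairwise disjoint. Apply Definition 5.1 to $X_j$ with $M_0=C$ and with the matrices $U_j-U_i$, repeated as needed. At least $(q_j-\delta)m$ input rows lie in $\mathcal R_j$, where

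$$q_j=\Pr\big[(G,\langle G,X_j\rangle)\in\mathcal R_j\big]=2\Pr\big[G\in\mathcal C_j,\ \langle G,X_j-C\rangle>0\big].$$

The second equality uses the symmetry $G\mapsto-G$.

We can write $\langle G,X_j-C\rangle=\|Y_j-C\|_F\langle G,U_j\rangle+s_jz'$, where $z'$ is a standard normal independent of the projection of $G$ onto $W$. That projection determines whether $G\in\mathcal C_j$, and on $\mathcal C_j$ we have $\langle G,U_j\rangle>0$ almost surely. Given such a projection, the probability that $\langle G,X_j-C\rangle>0$ is at least $\Phi(R\langle G,U_j\rangle)$. This includes the case $s_j=0$, where the probability is $1$.

By Lemma B.1 and (2),

$$\sum_{j\in J}q_j\ge2\,\mathbb E\,\Phi\Big(R\max_{j\in J}\langle G,U_j\rangle\Big)\ge1+\frac2\pi\arctan R.$$

Disjointness now gives $n\ge(1+\frac2\pi\arctan R-k\delta)\,m$, a contradiction. □

*Proof of Lemma 5.3.* Let $a$ be the infimum of the radii. If $a=0$, take a sequence of balls whose radii tend to $0$. They meet pairwise, so their centers converge. They also meet every ball of the family, so the limit lies in every ball.

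If $a>0$, choose a ball $B_0$ with center $x_0$ and radius at most $2a$. Given $B_0,\dots,B_t$ with $t\le k-1$, let $c_t$ be the point of their intersection nearest to $x_0$. If $c_t$ lies in every enlarged ball, we are done. Otherwise, when $t<k-1$, choose $B_{t+1}$ whose enlargement misses $c_t$. Then $\|c_{t+1}-c_t\|>\eta a$. Since $c_t$ is the projection of $x_0$ onto a convex set containing $c_{t+1}$,

$$\|c_{t+1}-x_0\|^2>\|c_t-x_0\|^2+\eta^2a^2.$$

Reaching $t=k-1$ would give $\|c_{k-1}-x_0\|>2a$, which contradicts $c_{k-1}\in B_0$. □

*Proof of Lemma 5.4.* **Predictive laws.** Consider the first $t-1$ rows of stream $s$. Let $\Pi$ project onto the subspace of $H$ orthogonal to their matrices. These rows determine $\mu_{s,t}=(I_H-\Pi)T$, and the conditional law of $T$ is $N(\mu_{s,t},\Pi/D)$. The next row therefore has a density $p_t^s$ under which $A$ is Gaussian and the label, given $A$, has law

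$$N\big(sR\langle A,v\rangle+\langle A,\mu_{s,t}\rangle,\ \|\Pi A\|_F^2/D\big).$$

Let $p^s$ be the density obtained by using the label law $N(sR\langle A,v\rangle,1)$ instead. By (2), $d_{\mathrm{TV}}(p^+,p^-)=\alpha$. Since $d_{\mathrm{TV}}(N(a,\varsigma^2),N(0,1))=O(|a|+|\varsigma^2-1|)$, we have

$$d_{\mathrm{TV}}(p_t^s,p^s)=O\big(\|\mu_{s,t}\|_F+m/D+D^{-1/2}\big). \tag{5}$$

The norm $\|\mu_{s,t}\|_F$ is nondecreasing in $t$, and $\mathbb E\|\mu_{s,m+1}\|_F^2=m/D\to0$. Thus, with probability $1-o(1)$, the bound (5) is $o(1)$ for all $t$ at once.

**The coupling.** Given the past of both streams, put $\alpha_t=d_{\mathrm{TV}}(p_t^+,p_t^-)$ and $h_t=\min(p_t^+,p_t^-)$. With probability $1-\alpha_t$, give both streams the same row, drawn from $h_t/(1-\alpha_t)$. Otherwise *split*: draw their rows independently from $(p_t^+-h_t)/\alpha_t$ and $(p_t^--h_t)/\alpha_t$.

The next row of stream $s$ has conditional density $p_t^s$, so each stream has its honest law. Every step commutes with orthogonal maps of $H$, so the coupling is invariant.

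By (5), $\max_t|\alpha_t-\alpha|\to0$ in probability. By Azuma's inequality, the number of splits is $\sum_t\alpha_t+o(m)$ with probability $1-o(1)$. This proves the first property.

**Conditioning of the union.** Let $\mathcal E$ be the event that every $\alpha_t\ge\alpha/2$. It has probability $1-o(1)$. Fix one of the $2^m$ patterns of splits. On $\mathcal E$, the joint density of this pattern and the rows is at most $(2/\alpha)^m$ times a product with one factor per step. The factor is $p_t^+(x_t)$ for a shared row $x_t$, and $p_t^+(x_t)\,p_t^-(x_t')$ for split rows $x_t,x_t'$.

This product is a probability density under which each matrix is Gaussian given all earlier rows. Under it, the at most $2m$ matrices are therefore independent Gaussians. By (F1), for large $d$, their restriction to $H$ has smallest singular value at least $d/2$, except with probability $e^{-d^2/32}$. Summing over patterns,

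$$\Pr\big[\mathcal E\text{ and }\sigma_{\min}(\mathcal A|_H)<d/2\big]\le(4/\alpha)^m e^{-d^2/32}=o(1).$$

Hence, with probability $1-o(1)$, both systems are solvable and

$$\|T_s^0\|_F\le\frac2d\,\|b-sR\,\mathcal A[v]\|_2.$$

Every row belongs to one of the two honest streams, so $\mathbb E\|b-sR\,\mathcal A[v]\|_2^2\le2m(1+4R^2)$. The second property follows from Markov's inequality and $m/d^2\to0$. □

*Proof of Lemma 5.5.* Let $K_s\supseteq K$ be the subspace of $H$ orthogonal to the matrices of stream $s$, and let $\mu_s=\mu_{s,m+1}\perp K_s$. In the honest experiment, given the stream, $T-\mu_s$ has a uniform direction in $K_s$ and an independent squared length with law $\chi^2_{D-m}/D$.

Draw $\beta\ge0$ with $\beta^2\sim\chi^2_{D-m}/D$, independently of everything else. If $T_s^0$ exists and $\|T_s^0-\mu_s\|_F\le\beta$, set

$$\beta_s=\sqrt{\beta^2-\|T_s^0-\mu_s\|_F^2},\qquad T_s=T_s^0+\beta_s\omega.$$

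Otherwise set $T_s=\mu_s+\beta\omega$. When $T_s^0$ exists, the vector $T_s^0-\mu_s$ lies in $K_s$ and is orthogonal to $K$. In both cases, therefore, $T_s-\mu_s$ lies in $K_s$ and has length $\beta$.

It remains to check that its direction is uniform given stream $s$ and $\beta$. The law of the whole construction is invariant under orthogonal maps of $H$. Let $O'$ be a uniform orthogonal map of $K_s$, extended by the identity, and let $O$ be an independent uniform orthogonal map of $H$. The product $OO'$ is uniform and independent of the construction, so applying it does not change the joint law.

The map $O'$ fixes stream $s$ and makes the direction of $T_s-\mu_s$ conditionally uniform. Applying $O$ to both the stream and the tail preserves this property. The original joint law therefore has the property too. Thus $T_s$ has the honest conditional law given stream $s$.

Finally, $\beta\to1$ in probability. By Lemma 5.4, with probability $1-o(1)$ we have $\|T_s^0-\mu_s\|_F\le\|T_s^0\|_F=o(1)$. The first case of the definition then applies to both signs, with $\beta_s=1+o(1)$. □
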